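# Learning and Testing Variable Partitions in an Unknown Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function $F$ from $\mathbb F_p^n$ to an Abelian group may be far from any sum of functions on disjoint sets of variables, yet become one after an invertible linear substitution. We ask whether the substitution can be found from queries to $F$. For every fixed prime $p$, under the Hamming metric, we show that

1. If $F$ has a $k$-partition of cost $\delta$ in some basis, a quantum algorithm finds a basis and a $k$-partition of cost $O(n^2)\delta+\varepsilon$ in polynomial time. Nothing is assumed about the summands. Replacing $O(n^2)$ by a constant is NP-hard.
2. Partitionability in an unknown basis is testable in quantum polynomial time, while classical testers need $\Omega(p^{n/2})$ queries.

Both algorithms rest on a dimension-free inverse theorem. If the sums of $F$ along lines are nearly invariant under a linear space of matrices, then $F$ is close to a direct sum over their common eigenspaces plus a polynomial of degree $2p-2$. This degree is optimal.

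## 1 Introduction

Bogdanov and Wang [BW] study how to partition the variables of an oracle $F$ so that it is close to $F_1(\mathbf X_1)+\dots+F_k(\mathbf X_k)$. Their formulation presumes that the coordinates in which $F$ is presented are aligned with its components. If the inputs have been mixed linearly, the components are still there, but every pair of variables may look dependent. We ask whether they can still be found.

Let $V=\mathbb F_p^n$, let $G$ be an Abelian group, and write $\|f\|=\Pr_x[f(x)\ne0]$ for uniform $x$. A *linear $k$-partition* is a decomposition $V=V_1\oplus\dots\oplus V_k$ into nonzero subspaces. If $\Pi_1,\dots,\Pi_k$ are its projections, its cost for $F\colon V\to G$ is
$$\delta(V_1,\dots,V_k)=\min_{F_1,\dots,F_k}\|F-F_1\circ\Pi_1-\dots-F_k\circ\Pi_k\|.$$
Let $\delta_k^{\rm lin}(F)$ be the least such cost. This is the objective $\delta_k$ of [BW], minimized over all bases. The prime $p$ is fixed throughout, and hidden constants depend only on $p$.

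**Our contributions.** The main result is an agnostic learner.

**Theorem 1.** *Let $G$ be a finite Abelian group, given as a product of cyclic groups. Given $2\le k\le n$, $\varepsilon>0$ and oracle access to $F\colon V\to G$, a quantum algorithm outputs with probability $9/10$ a linear $k$-partition of cost at most $O(n^2)\,\delta^{\rm lin}_k(F)+\varepsilon$. It makes $O(n^2/\varepsilon)$ quantum queries and $n^{O(p)}$ classical queries, and runs in time $\mathrm{poly}(n^p,1/\varepsilon,\log|G|)$.*

The factor obtained in [BW] for a known basis is $O(kn^2)$. In an unknown basis a constant factor is impossible unless $\mathrm{NP}\subseteq\mathrm{BQP}$ (Proposition 10).

The algorithm is based on the *line score* of a matrix $M$,
$$\ell_F(M)=\Pr_{x,a\in V}\Big[\sum_{t\in\mathbb F_p}F(x+ta)\ne\sum_{t\in\mathbb F_p}F(x+Ma+ta)\Big].$$
An *eigenspace* of a linear space $\mathcal M$ of matrices is a nonzero space of the form $\{s\in V^*: s\circ M=\lambda(M)s\text{ for all }M\in\mathcal M\}$, where $\lambda\colon\mathcal M\to\mathbb F_p$. Distinct eigenspaces are linearly independent. For $E\subseteq V^*$, an *$E$-junta* is a function of the values $s(x)$, $s\in E$.

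**Theorem 2.** *Let $G$ be any Abelian group. Let $\mathcal M$ be a linear space of matrices containing $I$, with eigenspaces $E_1,\dots,E_m$. If $\ell_F(M)\le\eta$ for all $M\in\mathcal M$, there are $E_i$-juntas $F_i$ and a polynomial $P$ of degree at most $2p-2$ such that*
$$\|F-P-F_1-\dots-F_m\|=O(\eta).$$

The matrices need not commute or be diagonalizable. The constant is independent of $n$, $m$, $\dim\mathcal M$ and $G$.

In a known basis partitionability is classically testable with polynomially many queries [BW]. In an unknown basis there is an exponential separation.

**Theorem 3.** *With the resources of Theorem 1, a quantum tester distinguishes $\delta_k^{\rm lin}(F)\le c\varepsilon/n^2$ from $\delta^{\rm lin}_k(F)>\varepsilon$, for a constant $c>0$. For every nontrivial $G$ and small constant $\varepsilon$, distinguishing $\delta_2^{\rm lin}(F)=0$ from $\delta_2^{\rm lin}(F)>\varepsilon$ takes $\Omega(p^{n/2})$ classical queries and $\Omega(n)$ quantum queries.*

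**Ideas and techniques.** Shifting the line $x+ta$ by $\Pi_ia$ permutes its $V_i$-components and leaves the others unchanged. So if $F$ is a direct sum, then $\Pi_ia$ is a period of its line sums. One round of Simon's algorithm [Sim] therefore yields a linear equation in the entries of $\Pi_i$.

The difficulty is that these equations have unwanted solutions. Some are not projections, and for odd $p$ some are projections of large cost. Theorem 2 shows that a polynomial of bounded degree accounts for both. We interpolate this polynomial and partition it by algebraic means.

Theorem 2 is proved by two inductions, in which every step appears to lose a constant factor. We recover the loss after each step. When an error function is rarely nonzero, addition in $G$ behaves like addition of real vectors, and Fourier analysis bounds its density $\rho$ by $O(\eta+\rho^2)$. A small error is thus automatically $O(\eta)$.

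**Relation to other learning and testing problems.** In a known basis, Dinur and Golubev [DG] test direct sums with a constant number of queries. Bogdanov and Prakriya [BP] extend this to general groups and give a nearly optimal partitionability tester. For polynomials of bounded degree, finding a separating basis is a classical algebraic problem [Har, Kay, Wil]. Section 4.1 uses the methods of Harrison and Wilson.

The closest work concerns quantum states. Bouland, Giurgică-Tiron and Wright [BGW] locate a hidden unentangled set of qubits by Fourier sampling. Haug [Hau] and Aguilar, Jerbi, Eisert and Bittel [AJEB] efficiently recover product structure hidden by a Clifford circuit on qubits, using quadratic equations satisfied by Bell samples. For $p=2$ and $G=\mathbb Z_2$, our sampler is Bell sampling of the phase state of $F$, and our equations are of their kind.

Even in that case the problems differ, because a Clifford circuit can add any quadratic to $F$. The phase state of $x_1x_2x_3+x_4x_5x_6+x_1x_4$ is Clifford equivalent to a product, although this function has no linear bipartition of cost zero. For odd $p$ there is a further obstacle: the maps that exchange the $V_1$-components of two inputs no longer commute as the partition varies.

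The method of Harrow, Lin and Montanaro [HLM] can test such symmetries with few queries, but takes exponential time. We know of no earlier polynomial-time algorithm for our problem, and no earlier form of Theorem 2.

## 2 Some definitions and facts

Set $d=2p-1$ and $\partial_uf(x)=f(x+u)-f(x)$. Derivatives commute, $\|\partial_uf\|\le2\|f\|$, and $\|\partial_{u+v}f\|\le\|\partial_uf\|+\|\partial_vf\|$. We refer to the last inequality as *expanding* a direction.

If $u,w$ lie in different parts of a partition of cost $\delta$, then
$$\|\partial_u\partial_wF\|\le4\delta.\tag{1}$$
A partition *splits* $F$ if its cost is zero, or equivalently if all these derivatives vanish. It *respects* $E\subseteq V^*$ if some $i$ has $s\circ\Pi_i=s$ for all $s\in E$. In that case it splits every $E$-junta.

A *polynomial of degree less than $j$* is a function whose $j$-fold derivatives all vanish. Write $b_S=\sum_{i\in S}b_i$.

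**Fact 4.** *(a) If $Q$ has degree less than $j$, then for all $x,b_1,\dots,b_j$,*
$$Q(x)=\sum_{\emptyset\ne S\subseteq[j]}(-1)^{|S|+1}Q(x+b_S).\tag2$$
*In particular, $Q=0$ or $\|Q\|\ge2^{-j}$.*

*(b) Every $f$ is within $O(\mathbb E_b\|\partial_{b_1}\cdots\partial_{b_d}f\|)$ of a polynomial of degree less than $d$.*

Identity (2) restates the definition, and the density bound follows by taking the $b_i$ random. Part (b) is proved in Appendix A.

Let $\omega=e^{2\pi i/p}$ and let $(\mathbf e_g)_{g\in G}$ be orthonormal vectors. The *spectral distribution* of $f$ on $V^*$ is $\nu_f(s)=|\mathbb E_x\,\omega^{-s(x)}\mathbf e_{f(x)}|^2$.

**Fact 5.** *$\|\partial_uf\|=\Theta(\nu_f[s(u)\ne0])$. If $u(\xi)$ is a polynomial map of degree $O(1)$ whose values span $K$, then*
$$\max_{v\in K}\|\partial_vf\|=O(\nu_f[s|_K\ne0])\qquad\text{and}\qquad\nu_f[s|_K\ne0]=O(\mathbb E_\xi\|\partial_{u(\xi)}f\|).$$

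*Proof.* Parseval's identity gives $2\|\partial_uf\|=\sum_s\nu_f(s)|1-\omega^{s(u)}|^2$. If $s|_K\ne0$, then $s(u(\xi))$ is nonzero with constant probability by Fact 4(a). ∎

## 3 Sampling equations for a partition

A *sample* $(a,s)$ is drawn as follows. Choose a uniform $a\in V$ and put $S_a(x)=\sum_tF(x+ta)$. Prepare $p^{-n/2}\sum_x|x\rangle|S_a(x)\rangle$ with $2p$ queries. Measure the first register in the Fourier basis, obtaining $s\sim\nu_{S_a}$.

Let $\mathcal M_t$ be the space of matrices $M$ with $s(Ma)=0$ for each of the first $t$ samples. It contains $I$, because $a$ is a period of $S_a$.

**Proposition 6.** *Fix $t\ge1$.*

*(a) With probability $0.99$, every $M\in\mathcal M_t$ has $\ell_F(M)=O(n^2/t)$.*

*(b) For any fixed partition of cost $\delta$, all its projections lie in $\mathcal M_t$ with probability $1-O(t\delta)$.*

*Proof.* By Fact 5, a sample eliminates $M$ with probability $\Theta(\mathbb E_a\|\partial_{Ma}S_a\|)=\Theta(\ell_F(M))$. Part (a) is a union bound over the $p^{n^2}$ matrices.

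For (b), every $M=\sum c_i\Pi_i$ has line score zero on a function that the partition splits. Hence $\ell_F(M)\le2p\delta$. A sample that eliminates some $\Pi_i$ eliminates at least half of these combinations, so it occurs with probability $O(\delta)$. ∎

## 4 Variable partitioning in an unknown basis

The rest of the algorithm is classical. In this section we assume Theorem 2, whose proof is in Section 5. We allow the trivial partition with one part.

**Proposition 7.** *Suppose $\mathcal M$ satisfies the hypothesis of Theorem 2 with $\eta$ below a small constant. Given $\mathcal M$, a classical algorithm with $n^{O(p)}$ queries and time $\mathrm{poly}(n^p,\log|G|)$ finds, with probability $1-1/(100n^2)$, a linear partition that*

*(a) has cost $O(\eta)$, and*

*(b) has at least as many parts as any partition of cost at most $\eta$ whose projections lie in $\mathcal M$.*

> **Algorithm 1: Partitioning via line sums**
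> 1. Draw $N=\lceil Cn^2/\varepsilon\rceil$ samples, for a large constant $C$.
> 2. Run Proposition 7, within its time bound, on each of the at most $n^2$ distinct spaces $\mathcal M_1\supseteq\dots\supseteq\mathcal M_N$.
> 3. Take the smallest space for which a partition with at least $k$ parts was returned. Merge parts until $k$ remain and output the result. If there is no such space, output any $k$-partition.

*Proof of Theorem 1.* Let $\delta=\delta_k^{\rm lin}(F)$ and $t=\min(N,\lfloor c/\delta\rfloor)$ for a small constant $c$. We may assume $\varepsilon\le1$ and that $n^2\delta$ is small, since otherwise every partition meets the guarantee.

By Proposition 6, with probability $0.98$ the space $\mathcal M_t$ contains the projections of an optimal partition and has all line scores at most $\eta=\Theta(n^2/t)$. Here $\eta$ is small and at least $\delta$. The same bound holds for all later spaces, since they lie in $\mathcal M_t$.

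With probability $0.99$, Proposition 7 succeeds on all these spaces. By (b) it returns at least $k$ parts on $\mathcal M_t$, so step 3 selects $\mathcal M_t$ or a later space. Merging does not increase cost, so by (a) the output has cost $O(n^2/t)\le O(n^2)\delta+\varepsilon$. ∎

### 4.1 Proof of Proposition 7

We use the following exact algorithm, whose proof we postpone.

**Claim 8.** *Given a polynomial $P$ of degree less than $d$ and a list $\mathcal E$ of subspaces of $V^*$, one can find in polynomial time a partition with the most parts among those that split $P$ and respect every member of $\mathcal E$.*

*Proof of Proposition 7.* Compute the eigenspaces $E_1,\dots,E_m$ by processing a basis of $\mathcal M$ one matrix at a time. At most $n$ nonzero spaces are present at any stage. Choose coordinates in which the $E_i$ are spanned by disjoint blocks of coordinate functionals.

Let $P$ be as in Theorem 2. Newton's interpolation formula reads
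$$P(x)=\sum_{\alpha\in\{0,\dots,p-1\}^n,\ |\alpha|<d}\partial^\alpha P(0)\prod_i\binom{x_i}{\alpha_i}.$$
Call $\alpha\ne0$ *mixed* if its support is not contained in a block. For mixed $\alpha$, the operator $\partial^\alpha$ kills every $E_i$-junta, so $\|\partial^\alpha F-\partial^\alpha P\|=O(\eta)$. We recover $\partial^\alpha P(0)$ by evaluating the right side of (2) on $\partial^\alpha F$ for $O(\log n)$ random choices of $b$ and taking the majority.

Let $P'$ be the sum of the mixed terms. Up to a constant, $P-P'$ is the sum of the restrictions of $P$ to the blocks. So $P'$ has degree less than $d$, and $F-P'$ is $O(\eta)$-close to a constant plus a sum of $E_i$-juntas. Apply Claim 8 to $P'$ and $E_1,\dots,E_m$. The result has cost $O(\eta)$, proving (a).

Now take a partition as in (b). Its projections act on each $E_i$ by scalars, exactly one of which is $1$, so it respects $E_i$. Its cost for $P'$ is therefore $O(\eta)$. By (1) and Fact 4(a), it splits $P'$. It is thus among the partitions over which Claim 8 maximizes. ∎

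For Claim 8 we lower the degree to two and then use a result that is essentially Wilson's [Wil]. Appendix A includes its proof.

**Claim 9.** *Given symmetric bilinear forms on $V$, one can find in polynomial time a partition with the most parts among those whose parts are mutually orthogonal under all the forms.*

*Proof of Claim 8.* Suppose $P$ has degree $j\ge3$. The form $T(b_1,\dots,b_j)=\partial_{b_1}\cdots\partial_{b_j}P$ is symmetric and multilinear. Its values lie in the $\mathbb F_p$-space $\{g:pg=0\}$. Let $Z=\{u:T(u,\cdot,\dots,\cdot)=0\}$. Following Harrison [Har], let $\mathcal Z$ be the space of linear maps $M$ on $V/Z$ with $T(Ma,b,\dots)=T(a,Mb,\dots)$. For $M,M'\in\mathcal Z$,
$$T(MM'a,b,c,\dots)=T(a,Mb,M'c,\dots)=T(M'Ma,b,c,\dots).$$
It follows that $\mathcal Z$ is a commutative algebra. The solutions of $M^p=M$ in $\mathcal Z$ form the span of its primitive idempotents. We find these idempotents by linear algebra and simultaneous diagonalization.

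Lift their images to a decomposition $V=Z\oplus W_1\oplus\dots\oplus W_r$, with projections $\pi_i$ onto $W_i$. The form $T$ vanishes whenever two arguments lie in different $W_i$. Hence $\tilde P=P-\sum_iP\circ\pi_i$ has degree less than $j$. Replace $P$ by $\tilde P$, and add the spaces $W_i^*=\{s:s\circ\pi_i=s\}$ to $\mathcal E$.

This leaves the feasible partitions unchanged. If a partition splits $P$, its projections are self-adjoint for $T$. They therefore preserve $Z$ and induce idempotents of $\mathcal Z$. These are sums of primitive idempotents, so the partition respects every $W_i^*$. And a partition that respects every $W_i^*$ splits $P$ exactly when it splits $\tilde P$.

After $O(p)$ rounds, $P$ has degree at most two. Splitting $P$ now means orthogonality under the coordinates of the bilinear map $\partial_a\partial_bP$. Respecting $E$ means orthogonality under the forms $s(a)s(b)$, where $s$ ranges over a basis of $E$ and the pairwise sums of its elements. Claim 9 finishes the proof. ∎

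### 4.2 Hardness of constant-factor approximation

**Proposition 10.** *Let $G=\mathbb Z_p$ and let $C$ be any constant. Unless $\mathrm{NP}\subseteq\mathrm{BQP}$, no quantum algorithm finds a linear bipartition of cost $C\delta_2^{\rm lin}(F)+\varepsilon$ in time $\mathrm{poly}(n,1/\varepsilon)$.*

*Proof.* Let $a_1,\dots,a_m$ be nonzero vectors spanning $\mathbb F_p^r$. Let $w(u)$ be the fraction of indices with $\langle a_i,u\rangle\ne0$. The relative minimum distance $\tau=\min_{u\ne0}w(u)$ is NP-hard to approximate within any constant [DMS, CW].

Choose $h\ge2$ with $p^h=\Theta(mr)$ and a large hidden constant. Fill a table $A\colon\mathbb F_p^h\to\mathbb F_p^r$ with independent entries, each zero with probability $1/2$ and a random $a_i$ otherwise. By Chernoff and union bounds, with high probability:

- For all $u\ne0$, the function $c_u(z)=\langle A(z),u\rangle$ has $w(u)/4\le\|c_u\|\le3w(u)/4$.
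- For all linearly independent $y,y'$, we have $\|\partial_y\partial_{y'}A\|=\Omega(1)$. Indeed, each of $p^{h-2}$ disjoint parallelograms has exactly one nonzero entry with probability $1/4$.

We show that $F(z,x)=\langle A(z),x\rangle$ has $\delta_2^{\rm lin}(F)=\Theta(\tau)$. If $w(u)=\tau$, the span of $(0,u)$ and any complement form a bipartition of cost at most $\tau$.

Conversely, let $(V_1,V_2)$ have cost $\delta$. Suppose some $v=(y,u)\in V_1$ and $v'=(y',u')\in V_2$ have independent $y,y'$. Then $\partial_v\partial_{v'}F$ is affine in $x$ with linear part $\partial_y\partial_{y'}A(z)$, and (1) gives $\delta=\Omega(1)$.

Otherwise, since $h\ge2$, one part projects to zero in $\mathbb F_p^h$ and the other projects onto it. Take a nonzero $v=(0,u)$ in the former and average (1) over $v'$ in the latter. This gives $4\delta\ge\Pr_{z,z'}[c_u(z)\ne c_u(z')]\ge\tau/8$.

With $\varepsilon=1/m$, the assumed algorithm thus finds a bipartition of cost $\Theta(\tau)$. Sampling its dependence score [BW, Section 3] estimates this cost within a constant factor. ∎

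## 5 Functions with small line scores

This section proves Theorem 2. We may assume that $\eta$ is below a small constant. Both inductions use the following observation.

**Bootstrapping:** Suppose $z_0=O(\eta)$, and $z_{j+1}=O(z_j+\eta)$, and $z_{j+1}=O(\eta+z_{j+1}^2)$ whenever $z_{j+1}$ is below a fixed constant. If all the constants are independent of $j$, then $z_j=O(\eta)$ uniformly in $j$.

To see this, let $C$ bound the hidden constants and assume $z_j\le2C\eta$. The linear bound makes $z_{j+1}$ smaller than $1/(2C)$ and small enough for the quadratic bound to apply. That bound then gives $z_{j+1}\le2C\eta$.

### 5.1 A single matrix

For $\mu\in\mathbb F_p$, let $L_\mu(z)=1-(z-\mu)^{p-1}$. Then $\sum_\mu L_\mu=1$ and $\sum_\mu\mu L_\mu=z$. Each $L_\mu$ divides $z^p-z$ and is divisible by $z-\lambda$ for $\lambda\ne\mu$.

Given $M$, say that a vector has *type $\mu$* if it lies in the image of $L_\mu(M)$. Every vector is a sum of $p$ vectors, one of each type. The vectors $(M^p-M)c$ have every type.

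**Claim 11.** *Let $M\in\mathcal M$. If $u$ has type $\mu$ and $w$ has type $\mu'\ne\mu$, then $\|\partial_u\partial_w\partial_{b_3}\cdots\partial_{b_d}F\|=O(\eta)$ for all $b_3,\dots,b_d$.*

*Proof.* We use the standard elimination for linear functional equations. The *residual*
$$\Lambda_F(x,a)=\sum_tF(x+ta)-\sum_tF(x+(M+t)a)$$
has norm at most $\eta$. Besides $F(x)$, it has $d$ terms of the form $\pm F(x+Aa)$. Such a term is killed by differentiating in a direction $(Ac,-c)$. Killing all $d$ of them gives
$$\Big\|\prod_{\lambda\in\mathbb F_p}\partial_{(M-\lambda)c_\lambda}\prod_{t\ne0}\partial_{tc'_t}\,F\Big\|\le2^d\eta\quad\text{for all }c_\lambda,c'_t.\tag3$$

By expanding, we may assume that each of $b_3,\dots,b_p$ has a type. The types of the $p$ directions $u,w,b_3,\dots,b_p$ are not all equal. By Hall's theorem, these directions can be matched to the elements $\lambda\in\mathbb F_p$ so that none is matched to its own type. Each then lies in the image of its $M-\lambda$, and (3) applies. ∎

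### 5.2 Sparse functions

**Claim 12.** *Let $X\subseteq Y$ be vector spaces and $\mathcal N$ a linear space of linear maps $X\to Y$. Let $f\colon Y\to G$ be nonzero on at most a $\rho$ fraction of every coset of $X$. Suppose that for each $M\in\mathcal N$, the residual $\Lambda_f(x,a)$ is nonzero with probability $O(\eta)$ over $x\in Y$ and $a\in X$. Then, except with probability $O(\eta+\rho^2)$ over $s\sim\nu_f$, the functional $s\circ M$ is a multiple of $s|_X$ for all $M\in\mathcal N$.*

*Proof.* Fix $M$ and let
$$R(x,a)=\sum_t\mathbf e_{f(x+ta)}-\sum_t\mathbf e_{f(x+Ma+ta)}.$$
This vector is zero if $\Lambda_f(x,a)=0$ and each of the two lines carries at most one nonzero value. Two points of either line are independent uniform points of a random coset of $X$. As $R$ is bounded, $\mathbb E|R|^2=O(\eta+\rho^2)$. By Parseval's identity,
$$\mathbb E|R|^2=p^2\,\mathbb E_{s\sim\nu_f,\,a}\big[\mathbf 1_{s(a)=0}\,|1-\omega^{s(Ma)}|^2\big].$$
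If $s\circ M$ is not a multiple of $s|_X$, then $s(a)=0$ and $s(Ma)\ne0$ with probability at least $(p-1)/p^2$. So these $s$ have mass $O(\eta+\rho^2)$.

For fixed $s$, the maps $M$ for which $s\circ M$ is a multiple of $s|_X$ form a subspace. If it is proper, it misses at least half of $\mathcal N$. Averaging over $M$ proves the claim. ∎

### 5.3 The polynomial directions

Let $K_0$ be the span of all $(M^p-M)c$ with $M\in\mathcal M$ and $c\in V$. Let $K_{j+1}$ be the span of $\mathcal MK_j$. Since $I\in\mathcal M$, these spaces increase to an $\mathcal M$-invariant space $K$. Define
$$\theta(u)=\max_{b_2,\dots,b_d}\|\partial_u\partial_{b_2}\cdots\partial_{b_d}F\|.$$

**Claim 13.** *$\theta(u)=O(\eta)$ for all $u\in K$.*

*Proof.* We bootstrap $\theta_j=\max_{u\in K_j}\theta(u)$.

*Initial bound.* The vector $(M^p-M)c$ has every type. Expanding $b_2$ into types and applying Claim 11 gives $\theta((M^p-M)c)=O(\eta)$. Fact 5, for the map $(M,c)\mapsto(M^p-M)c$, then gives $\theta_0=O(\eta)$.

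*Linear bound.* Let $v\in K_j$, $M\in\mathcal M$ and $v_\mu=L_\mu(M)v$. To bound $\theta(v_\mu)$, expand $b_2$ into types. Claim 11 handles the types other than $\mu$. When $b_2$ has type $\mu$, expand $v_\mu=v-\sum_{\mu'\ne\mu}v_{\mu'}$. The term $v$ contributes at most $\theta_j$, and Claim 11 handles the rest.

Since $Mv=\sum\mu v_\mu$, we get $\theta(Mv)=O(\theta_j+\eta)$. Fact 5, for the map $(M,v)\mapsto Mv$, gives $\theta_{j+1}=O(\theta_j+\eta)$.

*Quadratic bound.* Fix $h=\partial_{b_2}\cdots\partial_{b_d}F$. Define $f(x,u)=h(x+u)-h(x)$ on $Y=V\times K_{j+1}$. Let $X=V\times K_j$, and let $M$ act by $(a,v)\mapsto(Ma,Mv)$.

On each coset of $X$, the density of $f$ is at most $\theta_{j+1}$. The residual of $f$ is $\Lambda_h(x+u,a+v)-\Lambda_h(x,a)$, which has norm $O(\eta)$. By Claim 12, all but $O(\eta+\theta_{j+1}^2)$ of the mass of $\nu_f$ lies on pairs $(s,s')$ such that $s'\circ M$ is a multiple of $s'$ on $K_j$ for every $M$.

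If such an $s'$ vanishes on $K_0$, it vanishes successively on $K_1,\dots,K_{j+1}$. Hence
$$\nu_f[s'\ne0]\le\nu_f[s'|_{K_0}\ne0]+O(\eta+\theta_{j+1}^2).$$
Now $\|\partial_{(0,v)}f\|=\|\partial_vh\|$. By Fact 5, the first term on the right is $O(\theta_0)$, and the left side is $\Omega(\|\partial_vh\|)$ for every $v\in K_{j+1}$. Maximizing over $v$ and $h$ gives $\theta_{j+1}=O(\eta+\theta_{j+1}^2)$. ∎

### 5.4 Proof of Theorem 2

On $V/K$, every $M\in\mathcal M$ satisfies $M^p=M$ and so is diagonalizable. These maps also commute. For $A,B\in\mathcal M$, the expression $(A+tB)^p-A^p-t^pB^p$ has degree less than $p$ in $t$ and vanishes on $\mathbb F_p$. So its linear coefficient $\sum_iA^iBA^{p-1-i}$ is zero. Taking the commutator with $A$ gives $AB-BA=A^pB-BA^p=0$.

Lift the joint eigenspaces of $V/K$ to a decomposition $V=K\oplus U_1\oplus\dots\oplus U_m$. Every common eigenvector in $V^*$ annihilates $K$. So, after reindexing, $E_i$ consists of the functionals that vanish on all summands but $U_i$.

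Fix a basis $M_1,M_2,\dots$ of $\mathcal M$. A *$j$-block* is a maximal set $B\subseteq[m]$ on which the eigenvalue of each of $M_1,\dots,M_j$ is constant. Write $x_B$ for the component of $x$ in $\bigoplus_{i\in B}U_i$. Let $\mathcal C_0$ contain all functions. For $j\ge1$, let $\mathcal C_j$ consist of the functions
$$P(x)+\sum_{j\text{-blocks }B}F_B(x_B),\qquad\deg P<d.$$
Let $\rho_j$ be the distance from $F$ to $\mathcal C_j$. Then $\rho_0=0$, and for $j=\dim\mathcal M$ the blocks are singletons. So Theorem 2 follows by bootstrapping from the next two claims.

**Claim 14.** *$\rho_{j+1}\le p\rho_j+O(\eta)$.*

*Proof.* Let $M=M_{j+1}$. Let $\pi_\mu$ project onto the sum of the $U_i$ with eigenvalue $\mu$, along the other summands. For $y\in V$, set
$$g_y(x)=F(x)-\sum_\mu F(\pi_\mu x+(I-\pi_\mu)y).$$
We show that $\mathbb E_y\|\partial_{b_1}\cdots\partial_{b_d}g_y\|=O(\eta)$ for all $b$. By expanding, assume each $b_i$ lies in $K$ or in the image of one $\pi_\mu$.

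Suppose some direction lies in $K$, or two directions lie in different images. Then the derivative kills every term of the sum over $\mu$. A vector $v$ in the image of $\pi_\mu$ differs from $L_\mu(M)v$ by an element of $K$. So the derivative of $F$ has norm $O(\eta)$ by Claims 11 and 13.

Otherwise all directions lie in the image of one $\pi_\mu$. The derivative then equals $-\partial_w\partial_{b_1}\cdots\partial_{b_d}F(x)$, where $w=(I-\pi_\mu)(y-x)$ is uniform in $\ker\pi_\mu$ and independent of $x$. Expanding $w$ reduces this to the previous bound.

By Fact 4(b), there are polynomials $Q_y$ of degree less than $d$ with $\mathbb E_y\|g_y-Q_y\|=O(\eta)$. Let $F^\circ$ be a nearest member of $\mathcal C_j$ to $F$. For each $y$, the function
$$Q_y(x)+\sum_\mu F^\circ(\pi_\mu x+(I-\pi_\mu)y)$$
lies in $\mathcal C_{j+1}$. For random $x,y$, each argument of $F^\circ$ is uniform. So the average distance from this function to $F$ is at most $p\rho_j+O(\eta)$. ∎

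**Claim 15.** *If $j\ge1$ and $\rho=\rho_j$ is below a small constant, then $\rho=O(\eta+\rho^2)$.*

*Proof.* Write $F=P+\sum_BF_B+f$ with $\|f\|=\rho$. Call $s\in V^*$ *local* if it is zero or depends only on one $x_B$. We bound the mass of the nonlocal $s$ under $\nu_f$ from both sides.

*Upper bound.* Let $M$ be in the span of $M_1,\dots,M_j$. Each $F_B$ has residual zero. The residual of $P$ is therefore a polynomial of norm at most $\eta+2p\rho$, so it vanishes by Fact 4(a). Thus $\ell_f(M)\le\eta$. By Claim 12 with $X=Y=V$, all but $O(\eta+\rho^2)$ of the mass lies on common eigenvectors of $M_1,\dots,M_j$ or on zero.

Next let $u\in K$ and $\sigma=\|\partial_uf\|\le2\rho$. The $(d-1)$-fold derivatives of $\partial_uf$ equal those of $\partial_uF$, so they have norm $O(\eta)$ by Claim 13. The vertices of a random cube are pairwise independent. Hence a random such derivative is nonzero with probability at least $\sigma-2^{d-1}\sigma^2$. This gives $\sigma=O(\eta+\rho^2)$, and Fact 5 gives $\nu_f[s|_K\ne0]=O(\eta+\rho^2)$.

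A common eigenvector that vanishes on $K$ is local. So the nonlocal mass is $O(\eta+\rho^2)$.

*Lower bound.* We use a fourth-moment argument in the manner of [FKN]. For $g\ne0$, let $\psi$ be the indicator of $f=g$ and let $r_g=\mathbb E\psi$. We have $\mathbb E[\psi\mid x_B]\le1/2$ everywhere. Otherwise, adding $g$ to one value of $F_B$ would reduce $\|f\|$.

The variables $\mathbb E[\psi\mid x_B]-r_g$ are thus independent, centered and bounded by $1/2$. Let $H$ be their sum. Then $W=\mathbb EH^2\le r_g$ is the Fourier weight of $\psi$ on the nonzero local $s$, and $\mathbb EH^4\le W/4+3W^2$. Hölder's inequality gives
$$W=\mathbb E[\psi H]\le r_g^{3/4}(W/4+3W^2)^{1/4}.$$
For $\rho\le0.03$, it follows that $W\le r_g(1/4+3\rho)^{1/3}\le0.7r_g$. The nonlocal weight of $\psi$ is then at least $r_g-r_g^2-0.7r_g\ge r_g/4$. Summing over $g\ne0$, the nonlocal mass of $\nu_f$ is at least $\rho/4$. ∎

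The degree in Theorem 2 cannot be lowered. Take $V=\mathbb F_{p^2}^{\,2p-2}$, $q(z)=z_1\cdots z_{2p-2}$ and $F=\operatorname{Tr}q$. Let $\mathcal M$ consist of the multiplications by scalars in $\mathbb F_{p^2}$, so that it has no eigenspaces.

Since $\sum_{t\in\mathbb F_p}t^i=0$ for $0\le i<p-1$, the polynomial $y\mapsto\sum_tq(z+(y+t)a)$ has degree less than $p$. It is invariant under $y\mapsto y+1$, so it is constant. All line scores on $\mathcal M$ are therefore zero, while $F$ has degree exactly $2p-2$.

## 6 Testing partitionability in an unknown basis

*Proof of Theorem 3.* The tester draws $N$ samples as in Algorithm 1 and applies Proposition 7 to $\mathcal M_N$. It accepts if at least $k$ parts are returned.

With probability $0.98$, the returned partition has cost $O(n^2/N)\le\varepsilon$, so far inputs are rejected. Suppose instead that $\delta_k^{\rm lin}(F)\le c\varepsilon/n^2$. For small $c$, Proposition 6(b) puts the optimal projections in $\mathcal M_N$ with probability $0.99$. By Proposition 7(b), the tester accepts with probability at least $0.97$.

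For the lower bounds, fix $g\ne0$ and let $R\colon V\to\{0,g\}$ be uniformly random. For linearly independent $u,w$, the derivative $\partial_u\partial_wR$ is nonzero with probability at least $1/2$ on each of $p^{n-2}$ disjoint parallelograms. By Chernoff and union bounds, all these derivatives have norm at least $1/(4p^2)$ with probability $1-o(1)$. Then (1) gives $\delta_2^{\rm lin}(R)\ge1/(16p^2)$.

In Simon's problem, an oracle $\phi$ on $V$ is either injective or hides a subgroup of order $p$. Deciding which takes $\Omega(p^{n/2})$ classical queries by the birthday argument of [Sim], and $\Omega(n)$ quantum queries [KNP].

Compose $\phi$ with a random $\{0,g\}$-valued function on its range. If $\phi$ is injective, the result is distributed as $R$. Otherwise it is split by the hidden subgroup and any complement. A tester therefore solves Simon's problem with at most twice as many queries. ∎

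We have not determined the exact quantum query complexity, or the best approximation factor between Proposition 10 and Theorem 1.

## A Algebraic claims

*Proof of Fact 4(b).* This is the self-correction argument of [AKKLR], which works over any $G$. Let $\theta=\mathbb E_b\|\partial_{b_1}\cdots\partial_{b_d}f\|$. We may assume $2^d(d+1)\theta<1$. Let $f_b(x)$ be the right side of (2), with $f$ in place of $Q$ and $j=d$.

Replacing $b_1$ by an independent $b_1'$ changes $f_b(x)$ by $\pm\partial_{b_1-b_1'}\partial_{b_2}\cdots\partial_{b_d}f(x+b_1')$. For every $x$, this is nonzero with probability $\theta$. Replacing all $d$ directions in turn shows that $f_b(x)$ takes one value $Q(x)$ with probability at least $1-d\theta$. Hence $\|f-Q\|\le(d+1)\theta$.

Fix $x,c_1,\dots,c_d$. For $T\subseteq[d]$, let $b_i^T=b_{i0}+\sum_{j\in T}b_{ij}$ with independent uniform $b_{ij}$. The sum $\sum_T(-1)^{|T|}f_{b^T}(x+c_T)$ equals $\pm\partial_{c_1}\cdots\partial_{c_d}Q(x)$ except with probability $2^dd\theta$. It is also a signed sum of fewer than $2^d$ derivatives of $f$ over uniform cubes, so it vanishes except with probability $2^d\theta$. Both events occur for some choice, so $Q$ has degree less than $d$. ∎

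*Proof of Claim 9.* We follow Wilson's method. Let $\mathcal A$ consist of the pairs $(M,N)$ with $B(Ma,b)=B(a,Nb)$ for all the given forms $B$. It is an algebra with product $(M,N)(M',N')=(MM',N'N)$ and involution $(M,N)^*=(N,M)$. Orthogonal partitions correspond to *frames*: sets of nonzero, self-adjoint, mutually orthogonal idempotents with sum $1$.

For fixed $p$, one can compute in polynomial time the radical $J$ of $\mathcal A$ and an isomorphism from $\mathcal A/J$ to a product of matrix algebras over finite fields [Rón].

A frame of $\mathcal A$ maps to a frame of $\mathcal A/J$ of the same size. Conversely, frames lift one element at a time. Let $e$ be $1$ minus the sum of the idempotents lifted so far, and let $r$ be a preimage of the next one. Then $y=err^*e$ is self-adjoint and $y^2-y\in J$. So $y^{p^t}$ is the required lift once $p^t>\dim\mathcal A$.

It remains to find a largest frame in $\mathcal A/J$, whose simple factors are permuted by the involution. Two exchanged factors of $r\times r$ matrices contribute the $r$ elements $e_{ii}+e_{ii}^*$, which is optimal by rank.

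On a factor that is mapped to itself, the involution is the adjoint of a nondegenerate symmetric, Hermitian or alternating form, which can be found by linear algebra. If the form is not alternating, an orthogonal basis gives $r$ idempotents. If it is alternating, a symplectic basis gives $r/2$. The latter is optimal because nondegenerate subspaces have even dimension. ∎
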